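# The Price of Local Coordination in Decentralized MDPs with Shared Passages

Claude

*Autonomous unpublished manuscript*

**Keywords:** decentralized Markov decision process, sparse interaction, approximation guarantees

## Abstract

Sparse-interaction models rest on the hope that agents who communicate only where they obstruct one another can do almost as well as a centrally controlled team. We determine exactly how far this hope is justified for teams that share passages, such as doorways. Each agent has its own communicating MDP and can wait outside the passages, and crowding in a passage can only delay or penalize agents. We measure sparsity by the *load* λ, the traffic through the busiest passage in an optimal solution of a linear program. For the average reward, the worst-case ratio between the centralized and the locally coordinated optimum is exactly 1 + λ. For passages of unit capacity it is exactly 2, however many agents and passages there are. A collision-free policy that comes within a factor 1 − ε of this guarantee can be computed in randomized time polynomial in the number of agents, the size of their models and 1/ε. The guarantee extends to finite-horizon and discounted rewards once the effective horizon exceeds a polynomial in the number of agents, their travel times and 1/ε. The matching lower bound allows unlimited memory, shared randomness and unlimited communication inside the interaction areas.

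## 1 Introduction

Planning for a team under uncertainty faces two obstacles. The joint state space grows exponentially with the team, and no agent sees the joint state. The second obstacle alone makes finite-horizon planning NEXP-complete for two agents [5].

Robots in a building suggest a way around both. They move independently except at doorways, and robots at the same doorway can talk. Melo and Veloso [19], following Spaan and Melo [25], formalized this as the *decentralized sparse-interaction MDP* (Dec-SIMDP). In experiments with two or four robots, their LAPSI planner came close to the fully observable optimum. However, LAPSI starts by solving the exponentially large joint problem. Its error bound also concerns only one agent's response to fixed, fully informed partners.

This leaves open the question that motivates the model. How much does a large team lose by coordinating only locally, and can it plan without the joint model? One might expect the loss to grow with the system, since delays at one doorway change the arrivals at others in ways that no agent observes.

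We answer both parts for a class of problems modeled on the doorway scenario. Its main restrictions are that agents can wait, that each agent can travel between any two of its states, and that interactions are obstructive. Apart from this, the agents' dynamics, their nonnegative rewards and the layout of the passages are arbitrary.

We make two contributions. First, we give a polynomial-time randomized planner whose local policy earns a fraction (1 − ε)/(1 + λ) of the centralized optimum over long horizons (Theorem 4.4). Thus, if the linear program uses each doorway at most a tenth of the time, local coordination retains over 90% of the optimum for a team of any size. Second, we show that no local policy, however it is computed, can improve on the factor 1 + λ in the worst case (Theorem 4.5). To our knowledge, this is the first tight multiplicative comparison of local and centralized control in a sparse-interaction model with arbitrarily many agents.

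## 2 Decision Theoretic Models

An MDP is a tuple $(\mathcal X,\mathcal A,\mathsf P,r)$ with finite state and action sets, where the available actions may depend on the state. We call an available pair $e=(x,a)$ a *task*. It yields reward $r(e)$ and a successor state drawn from $\mathsf P(e,\cdot)$. The MDP is *communicating* if every state can be reached from every other.

For a team policy and a given initial state, $V_T$ denotes the expected total reward in steps $0,\dots,T-1$. The average reward is $\liminf_T V_T/T$. The discounted value satisfies

$$V_\gamma=\mathbb E[V_\tau],\tag{1}$$

where $\tau$ is an independent geometric horizon with mean $1/(1-\gamma)$.

A *centralized* policy chooses all actions from the full joint history, as in a multiagent MDP (MMDP). We write $V^*$ for the centralized optimum under the criterion in question.

## 3 Dec-SIMDPs with Passages

We describe interactions passage by passage, which keeps the planner's input small when the team is large.

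**Definition 3.1.** A *Dec-SIMDP with passages* has $N$ agents and $M$ passages. Agent $k$ has an MDP $(\mathcal X_k,\mathcal A_k,\mathsf P_k,r_k)$ with $r_k\ge0$. Passage $\alpha$ has an integer length $m_\alpha\ge1$ and a success probability $q_\alpha\in(0,1]$.

Every task is either *free* or belongs to one passage. A free task takes one step. An agent that starts a task of $\alpha$ is *inside* $\alpha$ from that step until it has made $m_\alpha$ advances, at most one per step. On completing a task $e$, the agent earns $r_k(e)$ for the team and moves to an independent draw from $\mathsf P_k(e,\cdot)$.

The *interaction area* of $\alpha$ consists of the positions inside $\alpha$ and the states at which a task of $\alpha$ can start or end. We assume the following.

- **(A1) Interactions obstruct.** An agent alone inside $\alpha$ advances with probability $q_\alpha$. If several agents are inside, an arbitrary randomized rule depending on their identities, tasks and positions decides who advances. Each advances with probability at most $q_\alpha$, and the expected number advancing is at most $\kappa q_\alpha$, where $\kappa\ge1$ is the *capacity*. Such crowding may also incur any nonnegative penalty.
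- **(A2) Agents can wait.** Every state in $\mathcal X_k$ has a free task with zero reward that leaves the state unchanged.
- **(A3) Each MDP is communicating.**
- **(A4) Areas are separate.** For each agent, the areas of different passages are disjoint.

A doorway cell that a robot must enter and then leave is idealized by $m_\alpha=2$. With $m_\alpha=q_\alpha=1$, the tasks of $\alpha$ are arbitrary single-step actions that other agents may block.

Let $d(e)$ be the mean duration of $e$ for a lone agent. It equals $1$ for a free task and $m_\alpha/q_\alpha$ for a task of $\alpha$. Let $D$ bound every $d(e)$, as well as the minimum expected time a lone agent needs to travel between any two of its states.

**Definition 3.2.** In a *local policy*, the agents know the model and the time and share a random seed. Each observes its own state. At the start of every step, agents in the same interaction area may pool everything they know. There is no other observation or communication. A policy is *collision-free* if two agents are never inside the same passage.

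To quantify sparsity, we use an occupancy relaxation of the kind introduced by Whittle [28]. Its variables are completion rates $f_k(e)\ge0$. Put

$$p_{k0}=\sum_{e\text{ free}}f_k(e),\qquad p_{k\alpha}=\sum_{e\text{ of }\alpha}d(e)f_k(e).$$

Let $\mathrm{LP}$ be the maximum of $\sum_{k,e}r_k(e)f_k(e)$ subject to the following constraints, for all $k$, $y$ and $\alpha$:

$$\sum_a f_k(y,a)=\sum_e f_k(e)\mathsf P_k(e,y),\tag{2}$$

$$p_{k0}+\sum_{\alpha=1}^M p_{k\alpha}=1,\qquad\sum_k p_{k\alpha}\le\kappa.\tag{3}$$

**Definition 3.3 (Load).** The *load* of a feasible $f$ is $\max_\alpha\sum_kp_{k\alpha}$. The load $\lambda$ of an instance is the least load of an optimal $f$.

The load can be computed by a second linear program, and $\lambda\le\min(\kappa,N)$.

## 4 Planning with Local Coordination

The linear program respects the capacities only on average. We turn its solution into a policy in three stages. We define a virtual process with a known stationary law, tune it so that all agents are fast, and show that the agents can follow it using local communication. Complete proofs are collected in Appendix A.

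### 4.1 The Token Chain

Fix a feasible $f$ and *pauses* $z_1,\dots,z_N>0$. Obtain $g_k$ from $f_k$ by adding $z_k$ to any one waiting task. On the support of $g_k$, define

$$\mathsf K_k\big(e,(y,a)\big)=\mathsf P_k(e,y)\,\frac{g_k(y,a)}{\sum_{a'}g_k(y,a')}.$$

By (2), this is a stochastic matrix and $g_k\mathsf K_k=g_k$.

The virtual process uses $N$ numbered *tokens*. A *configuration* specifies:

- a task $e_k$ in the support of $g_k$ for each agent;
- for each passage $\alpha$, an ordered *queue* of the $n_\alpha$ agents whose tasks belong to $\alpha$;
- a placement of the tokens, with one held by each agent whose task is free and $n_\alpha$ in an ordered *stack* at each $\alpha$;
- a counter in $\{0,\dots,m_\alpha-1\}$ for each token stacked at $\alpha$.

In each *round*, tokens $1,\dots,N$ take turns in that order. On its turn, a token acts as follows.

1. A token held by an agent *fires* and *releases* that agent.
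2. A token on top of the stack at $\alpha$ fires with probability $q_\alpha$, which increments its counter. If the counter reaches $m_\alpha$, the token is popped and releases the agent at the head of the queue.
3. Any other token does nothing.

A released agent takes the token that fired and draws its next task from $\mathsf K_k$. If the task is free, it holds the token. Otherwise it joins the tail of the corresponding queue and pushes the token, with counter zero, onto the stack.

Agents are therefore served first-in first-out, while tokens are served last-in first-out. The first order lets an agent cross without interruption. The second gives an exact stationary law in discrete time.

Let $\nu$ be the distribution on configurations proportional to

$$w(c)=\prod_kg_k(e_k)\prod_\alpha q_\alpha^{-n_\alpha}.$$

For $u\in\mathbb R_+^M$, define

$$\ell_k(u)=z_k+p_{k0}+\sum_\alpha p_{k\alpha}u_\alpha,\qquad Z=\int_{\mathbb R_+^M}e^{-\sum_\alpha u_\alpha}\prod_k\ell_k(u)\,du.\tag{4}$$

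Let $Z_{-k}$ be the same integral without the factor $\ell_k$. We call $s_k=Z_{-k}/Z$ the *speed* of agent $k$.

**Theorem 4.1.** *Every turn preserves $\nu$. Under $\nu$, the expected number of releases of agent $k$ from task $e$ in a round is $s_kg_k(e)$, and the queue at $\alpha$ is nonempty with probability $\sum_kp_{k\alpha}s_k$.*

*Proof.* See Appendix A.1. □

### 4.2 Choosing the Pauses

Without pauses, some agents may crowd out others whose rewards are much larger. The next result shows that suitable pauses protect all agents at once.

**Theorem 4.2.** *Let $f$ be feasible with load $\lambda$, and let $\eta,\zeta\in(0,1)$. There are pauses for which*

$$s_k\ge\frac{1-\eta}{1+\lambda}\qquad\text{for every }k.$$

*In time polynomial in the input size, $1/\eta$ and $1/\zeta$, one can find such pauses with probability at least $1-\zeta$ and sample from $\nu$ within total variation distance $\zeta$.*

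*Proof.* We outline the argument, which is given in full in Appendix A.2. Slow down every agent whose speed exceeds $\theta=1/(1+\lambda)$. Each queue is then empty with probability at least $1-\lambda\theta=\theta$. The integrand in (4) is log-concave, which turns this bound on emptiness into a bound on mean congestion. That bound shows that an agent who has not been slowed has speed at least $\theta$. □

### 4.3 Local Execution

The token chain is not itself a feasible motion, since a passage may release many agents in one round. The real agents therefore cross one at a time, ahead of the chain, and wait at the exit for their release. We call a queue member *served* if it has physically completed its task.

**Start-up.** Draw the initial configuration from $\nu$ using the shared seed. Give the agents consecutive windows of $\lceil2ND/\eta\rceil$ steps. In its window, an agent travels to the starting state of its initial task, and completes that task if it belongs to a passage. The other agents wait. Start-up ends at $T_0=N\lceil2ND/\eta\rceil$. Each token stacked at $\alpha$ then receives a simulated Bernoulli$(q_\alpha)$ *coin*.

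**Step $t\ge T_0$.**

1. Every agent with a free task executes it.
2. In every nonempty queue, the first unserved member starts or continues its task, and the others wait. The passage's coin for this step records whether that member advances. If all members are served, they simulate the coin.
3. The coin goes to the top token. It is discarded if that token already has an unused coin.
4. After the step, the agents play one round of the token chain. A token that is on top at its turn uses up its coin to decide whether to fire. A released agent standing at $y$ draws its next action with probability proportional to $g_k(y,\cdot)$.

If start-up fails, a late agent finishes its current task and then waits forever. So does any agent that finds the protocol impossible to follow. In all cases, the agents in an area never let a second agent into its passage.

**Theorem 4.3.** *These rules define a collision-free local policy. For all $T\ge T_0$, the expected number of times that agent $k$ completes task $e$ in the first $T$ steps is at least $(1-\eta)s_kf_k(e)(T-T_0)$.*

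*Proof.* The main points are that every token has a coin when it needs one, and that no agent is released before it is served. See Appendix A.3. □

### 4.4 Results

**Theorem 4.4.** *Consider a Dec-SIMDP with passages satisfying (A1)–(A4), with load $\lambda$, and let $\varepsilon\in(0,1)$. There is a collision-free local policy with*

$$V\ge\frac{1-\varepsilon}{1+\lambda}\,V^*\ge\frac{1-\varepsilon}{1+\kappa}\,V^*.$$

*This holds for the average reward, and for the finite-horizon and discounted rewards whenever $T$, respectively $1/(1-\gamma)$, is at least $136N^2D/\varepsilon^2$.*

*The policy is computed in randomized time polynomial in $1/\varepsilon$ and the total size of the individual MDPs and passage parameters. The expectation in $V$ includes the planner's randomness.*

*Proof.* See Appendix A.4. □

The planner needs neither the crowding rule nor the penalties, only the bound $\kappa$. Moreover, Theorems 4.2 and 4.3 apply to every feasible $f$ and to each task of each agent. In expectation, the guarantee thus sacrifices no agent's share of the planned work.

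**Theorem 4.5.** *For every rational $\lambda>0$ and every $\varepsilon>0$, there is an instance satisfying (A1)–(A4), with capacity $\lceil\lambda\rceil$, load at most $\lambda$ and no penalties, in which every local policy has*

$$V\le\frac{1+\varepsilon}{1+\lambda}\,V^*.$$

*This holds for the average reward and for all sufficiently large $T$ or $1/(1-\gamma)$.*

*Proof.* We again give an outline, with the details in Appendix A.5. Agents repeatedly commit to one passage from a random menu. A central controller can almost always find one with room. On a graph without short cycles, the choices of different agents under a local policy are nearly independent, whatever they have told each other. Arrivals are then nearly Poisson, and a fraction of about $\lambda/(1+\lambda)$ of the team's time is lost. □

Together, the two theorems identify the worst case for the average reward. The supremum of the ratio between the centralized and local optima is **exactly $1+\lambda$** over instances of load at most $\lambda$. It is **exactly $1+\kappa$** over instances of integer capacity $\kappa$.

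Finally, communication inside the areas is essential for a collision-free guarantee that does not degrade with $N$.

**Proposition 4.6.** *For every $N$, there is an instance with $\kappa=1$ in which collision-free local policies attain average reward arbitrarily close to $N/4$ or more, whereas collision-free policies without communication attain at most $2$.*

*Proof.* See Appendix A.6. □

## 5 Related Work

The closest guarantees for agents that communicate when nearby are those of DeWeese and Qu [7, 8], later applied to lifelong path finding [6]. Their additive error decays as $\gamma^c$, where $c$ is about half the gap between the visibility and interaction radii. They allow helpful interactions and do not assume waiting, but at a fixed radius their bounds become vacuous as $\gamma\to1$. That is the regime treated here. Average-reward guarantees for networked agents are available when the coupling between agents is weak [22].

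Relaxations such as (2)–(3) are standard for weakly coupled MDPs. They give asymptotically optimal centralized policies as the population grows [12, 28]. Guha, Munagala and Shi [11] obtain a centralized 2-approximation for a class of restless bandits. In our setting there may be arbitrarily many unit resources and no central observer. Leighton, Maggs and Rao [15] obtain constant-factor schedules on arbitrary networks, using central scheduling of routes known in advance.

The closest work in technique is that of Waserhole and Jost [26] and of Banerjee, Freund and Lykouris [3]. They use closed queueing networks to compare state-independent pricing with optimal control, obtaining the ratio $1+(n-1)/m$ for $m$ identical vehicles and $n$ stations in continuous time. Whitt [27] compares closed networks with open ones, and asymptotic results for several customer classes appear in [1]. Here every agent forms its own class, and Theorem 4.2 bounds every speed at finite size.

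Several of our ingredients are borrowed. The law $\nu$ is a discrete-time counterpart of the classical product form [4, 14], and (4) is the integral representation of McKenna and Mitra [18]. Tuning a product form to meet target rates appears in [13, 24]. El Gamal et al. [9] emulate a last-in first-out network in discrete time. The lower bound uses the power of random choices [20], a girth argument in the style of Linial [16], and a finite-window form of Rolski's comparison of varying and constant Poisson rates [23]. Lower bounds for dispatchers with limited memory and messages appear in [10].

## 6 Conclusion

For agents that can wait and that only obstruct each other in passages, one number determines the worst-case long-run cost of local coordination. That number is the load on the busiest passage. Neither the guarantee nor the degree of the planner's polynomial running time depends on the size of the team. This gives a precise form to the intuition behind Dec-SIMDPs.

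The results do not cover tasks that require joint action, limited waiting space, or horizons shorter than the threshold in Theorem 4.4. The policy is also designed for the worst case and may pause needlessly on easy instances. It would be useful to know whether its start-up time can be made independent of $N$.

## A Proofs

### A.1 Proof of Theorem 4.1

Consider the turn of token $i$. Configurations in which $i$ lies below the top of a stack are unchanged, and no firing of $i$ produces one. For any other configuration $c$, let $\phi(c)$ be the probability that $i$ fires. It suffices to show that firings bring weight $w(c)\phi(c)$ into $c$.

Suppose first that $i$ is on top at $\alpha$ with a positive counter. The only source is the same configuration with that counter reduced by one. It brings weight $w(c)q_\alpha$, as required.

Otherwise, $i$ is held or is on top with counter zero. Let $k$ be its holder or the last agent in that queue, respectively. Delete $k$ and $i$ to obtain a configuration $c^-$ of the other agents and tokens. Then

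$$w(c)\phi(c)=w(c^-)g_k(e_k).$$

For each task $e$ of $k$, there is exactly one candidate source $c_e$. It is obtained from $c^-$ by adding $k$ with task $e$. If $e$ is free, $k$ holds $i$. If not, $k$ heads the queue, and $i$ tops the stack with its largest counter. In both cases, $w(c_e)\phi(c_e)=w(c^-)g_k(e)$. The incoming weight is therefore

$$w(c^-)\sum_eg_k(e)\mathsf K_k(e,e_k)=w(c^-)g_k(e_k),$$

which proves invariance.

Given the tasks, there are $N!$ token placements, $\prod_\alpha n_\alpha!$ queue orders and $\prod_\alpha m_\alpha^{n_\alpha}$ counter values. Expanding (4) and using $\int_0^\infty u^ne^{-u}du=n!$ gives

$$Z=\sum_{e_1,\dots,e_N}\prod_kg_k(e_k)d(e_k)\prod_\alpha n_\alpha!.\tag{5}$$

Hence the total weight is $N!\,Z$, and the total weight of the configurations $c^-$ is $(N-1)!\,Z_{-k}$.

It follows that the turn of $i$ releases $k$ from $e$ with probability $s_kg_k(e)/N$. Summing over $i$ gives the release rate. The same count, summed over the label and counter of the top token, shows that $k$ heads the queue at $\alpha$ with task $e$ with probability $s_kg_k(e)d(e)$. Summing over the tasks of $\alpha$ and over $k$ gives the last claim. □

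### A.2 Proof of Theorem 4.2

Let $\mu$ be the probability density proportional to the integrand in (4). It is log-concave, because each $\ell_k$ is positive and affine. Also, $s_k=\mathbb E_\mu[1/\ell_k]$.

**Lemma A.1.** *If $s_j\le\sigma$ for all $j$ and $\lambda\sigma<1$, then for every $k$,*

$$\frac1{s_k}\le z_k+\frac1{1-\lambda\sigma}.$$

*Proof.* Let $\varphi$ be the marginal density of $u_\alpha$. Marginals of log-concave densities are log-concave [21], so

$$\varphi(0)\varphi(x+y)\le\varphi(x)\varphi(y)\qquad\text{for }x,y\ge0.$$

Integrating over $x$ and $y$ gives $\varphi(0)\,\mathbb E_\mu[u_\alpha]\le1$.

Setting $u_\alpha=0$ in (4) removes exactly the terms of (5) with $n_\alpha>0$. By Theorem 4.1,

$$\varphi(0)=\nu(n_\alpha=0)=1-\sum_jp_{j\alpha}s_j\ge1-\lambda\sigma.$$

With (3), this yields $\mathbb E_\mu[\ell_k]\le z_k+1/(1-\lambda\sigma)$. Jensen's inequality gives $1/s_k\le\mathbb E_\mu[\ell_k]$. □

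**Finding the pauses.** Put $\theta=1/(1+\lambda)$ and $\delta=\eta\theta^2/3$. Start with $z_k=\delta$ for all $k$. Repeatedly obtain estimates $\hat s_k$ within $\delta$ of the speeds, and make one of the following moves as long as any applies:

- if $\hat s_k>\theta+2\delta$, increase $z_k$ by $\delta$;
- if $\hat s_k<\theta-2\delta$ and $z_k>\delta$, decrease $z_k$ by $\delta$.

To bound the number of moves, let $\Phi(z)=\ln Z-\theta\sum_kz_k$. In (5), adding an agent to a queue of length $n$ multiplies $n!$ by $n+1\in[1,N]$. Thus $z_k+1\le Z/Z_{-k}\le z_k+N$. It follows that $s_k\le1$ and $1\le Z\le\prod_k(z_k+N)$. So $\Phi\ge-N$ initially, and $\Phi\le N\ln(N/\theta)$ everywhere.

Since $Z$ is affine in $z_k$ with slope $Z_{-k}$,

$$\partial_k\Phi=s_k-\theta,\qquad\partial_k^2\Phi=-s_k^2\ge-1.$$

Each move therefore raises $\Phi$ by at least $\delta^2/2$. There are at most $2N(1+\ln(N/\theta))/\delta^2$ moves.

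On termination, every speed is at most $\theta+3\delta$. If $z_k>\delta$, then $s_k\ge\theta-3\delta$. If $z_k=\delta$, apply Lemma A.1 with $\sigma=\theta+3\delta$. Writing $b=1-\lambda\sigma=\theta-3\lambda\delta\in(0,1]$, we get

$$s_k\ge\frac{b}{1+\delta b}\ge b-\delta.$$

In both cases, $s_k\ge\theta-3(1+\lambda)\delta=(1-\eta)\theta$.

**Running time.** We use the following result of Applegate and Kannan [2]. Suppose a log-concave density on a cube can be evaluated up to a constant factor and has a Lipschitz logarithm. Then it can be sampled within total variation distance $\xi$ in time polynomial in the dimension, the side length, the Lipschitz constant and $1/\xi$.

Here $|\partial_\alpha\ln\mu|\le1+\lambda/\delta$. By (5), $\mu$ is a mixture of products of gamma densities with total shape at most $N+M$. Restricting it to the cube of side $(N+M)/\xi$ thus loses mass at most $\xi$. Since $0<1/\ell_k\le1/\delta$, Hoeffding's inequality shows that polynomially many samples make all the estimates accurate with probability at least $1-\zeta$. In case they are not, we stop at the bound on the number of moves.

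To sample from $\nu$, first draw $u\sim\mu$. Then draw the tasks independently, giving a free task probability $g_k(e)/\ell_k(u)$ and a task of $\alpha$ probability $g_k(e)d(e)u_\alpha/\ell_k(u)$. Finally, choose the queue orders, token placement and counters uniformly. By (5), the result has law $\nu$. □

### A.3 Proof of Theorem 4.3

During start-up, an agent moving alone needs expected time at most $2D$. By Markov's inequality and a union bound, start-up succeeds with probability at least $1-\eta$ for every initial configuration. We condition on success. This does not bias the successor states of the initial tasks, which are drawn independently of completion times.

**The rules are local.** The round following step $t$ is computed at the start of step $t+1$. An agent with a free task is released regardless of all other agents. If its next task belongs to $\alpha$, it now stands in the area of $\alpha$. All existing members of that queue are also in the area. By (A4), an agent released from $\alpha$ can only choose a free task or another task of $\alpha$. Hence the agents in the area can play every turn involving $\alpha$, keeping its queue and stack in their memories.

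**Coins are available.** Place the turn of token $i$ in round $t$ at time $t+i/(N+1)$. The coin of step $t$ is offered to the token on top at the integer time $t$.

Suppose $i$ is on top at its turn at time $\tau'$. Let $\tau$ be the last earlier time at which it was pushed or had a turn while on top. If there is no such time, it still has its initial coin.

Otherwise, $i$ is on top just after $\tau$. Each maximal interval between $\tau$ and $\tau'$ in which it is covered begins with the push of some token and ends with a pop of that same token. Both events occur at that token's turns, so the interval has integer length.

Suppose $i$ is on top at no integer time in $(\tau,\tau')$. Then the fractional part of the time increases across each uncovered interval and is unchanged across each covered one. This is impossible, because $\tau$ and $\tau'$ have the same fractional part. So $i$ has received a coin since $\tau$.

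**Released agents are served.** Fix a passage. Let $A$ be the total number of advances that its current queue members have made on their current tasks. Let $B$ be the sum of the counters in its stack plus the number of unused successful coins there. Always $B\le m_\alpha n_\alpha$. We claim that $A\ge B$.

Initially, and whenever a coin is simulated, all members are served, so $A=m_\alpha n_\alpha$. A physical coin increases $A$ by at least as much as $B$. Joining the queue changes neither quantity, and neither does a turn without a release.

Just before a release, the top token contributes $m_\alpha$ to $B$, so $A\ge m_\alpha$. Members advance in queue order, so the head is served. Its release lowers both $A$ and $B$ by $m_\alpha$, which completes the induction.

**The configurations follow the token chain.** Coins and successor states are generated before they are used, so this needs checking. Draw in advance a trajectory of $\mathsf K_k$ for each agent. Also draw an independent Bernoulli$(q_\alpha)$ sequence for each pair $(\alpha,i)$, and use its next entry whenever token $i$ receives a coin at $\alpha$. Draw discarded coins separately.

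A coin's recipient is determined before the coin is tossed, and a crossing agent is alone. This construction therefore has the correct physical law. The turns read the coin sequences and task trajectories in order, so the configurations evolve exactly as in Section 4.1.

Every release corresponds to a distinct physical completion in the same step or earlier. There are $T-T_0$ rounds, and $g_k\ge f_k$. Averaging over the initial configuration and applying Theorem 4.1 gives the bound. Collision-freeness is built into the rules. □

### A.4 Proof of Theorem 4.4

**Lemma A.2.** *For every $T$, we have $V_T^*\le(T+ND)\,\mathrm{LP}$.*

*Proof.* Fix a centralized policy. List the tasks that agent $k$ completes in the first $T$ steps. Append a solo trip of expected duration at most $D$, from the last state reached back to its initial state. Let $F_k(e)$ be the expected number of occurrences of $e$ in this list. The list is a closed walk and successors are drawn independently, so $F_k$ satisfies (2).

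Charge $1$ for each free task and $1/q_\alpha$ for each advance in $\alpha$. A completed task $e$ is charged $d(e)$. By (A1), the expected charge per step is at most $1$ for each agent and at most $\kappa$ for each passage. Hence

$$\sum_ed(e)F_k(e)\le T+D,\qquad\sum_k\sum_{e\text{ of }\alpha}d(e)F_k(e)\le\kappa T+ND.$$

Thus $F/(T+ND)$ becomes feasible after adding waiting tasks. Appending trips and ignoring penalties can only increase the reward. □

Take an optimal $f$ of load $\lambda$ and put $\eta=\varepsilon/8$. With accurate pauses and exact sampling, Theorems 4.2 and 4.3 give

$$V_T\ge\frac{(1-\eta)^2}{1+\lambda}(T-T_0)\,\mathrm{LP}.\tag{6}$$

This also holds for $T<T_0$, since $V_T\ge0$.

We have $ND\le T_0$ and $T_0/\eta\le136N^2D/\varepsilon^2$. For $T\ge T_0/\eta$, it follows that $(T-T_0)/(T+ND)\ge1-2\eta$. By Lemma A.2,

$$V_T\ge\frac{1-\varepsilon/2}{1+\lambda}V_T^*.$$

The bounds in (6) and Lemma A.2 are affine in $T$. By (1), the same calculation applies to discounted values, with $1/(1-\gamma)$ in place of $T$.

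For any pauses and any initial configuration, the policy's value lies in $[0,V^*]$. The estimation and sampling errors in Theorem 4.2 therefore cost at most $2\zeta V^*$. Taking $\zeta=\varepsilon/(4(1+\lambda))$ gives the stated factor, and letting $T\to\infty$ gives the average-reward claim. The remaining computations are linear programs, including the stochastic shortest-path problems used in start-up. □

### A.5 Proof of Theorem 4.5

We begin with a bound for a single queue. It shows that varying a Poisson arrival rate over time cannot avoid congestion.

**Lemma A.3.** *For $\lambda>0$ and $\eta\in(0,1)$, there is a $G$ with the following property. Let $q\in(0,1)$, $\beta=-\ln(1-q)$ and $H=G/\beta$. Consider an initially empty first-in first-out queue. It receives independent Poisson numbers of customers at the start of steps $0,\dots,L-1$, with total mean $\Lambda$. At the end of each step, its head leaves with probability $q$. Let $Y$ be the sum over customers of $\min(W,H)$, where $W$ is the number of steps in which the customer is present. Then*

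$$\mathbb EY\ge(1-\eta)(1+\lambda)^2\,\frac{\Lambda-G}{\beta}-\lambda^2L.$$

*Proof.* Let $\Sigma_j=E_0+\dots+E_j$ and $\Gamma_j=E_1'+\dots+E_j'$, where all summands are independent exponentials of mean one and $\Gamma_0=0$. For $c>1$,

$$\psi(c):=\mathbb E\max_{j\ge0}(\Sigma_j-c\Gamma_j)=\frac c{c-1},$$

since this is the stationary mean sojourn time in an M/M/1 queue with arrival rate $1/c$ and service rate $1$.

Let $J$ be the maximizing index at $c_0=1+1/\lambda$. Then $\psi(c)\ge\psi(c_0)+(c_0-c)\,\mathbb E\Gamma_J$ for all $c>1$. Taking $c<c_0$ shows that $\mathbb E\Gamma_J$ is finite, and tangency at $c_0$ gives

$$\mathbb E\Gamma_J=-\psi'(c_0)=\lambda^2,\qquad\mathbb E\Sigma_J=\psi(c_0)+c_0\lambda^2=(1+\lambda)^2.$$

Choose $G$ so that the event $\mathcal E=\{\Gamma_J\le G,\ \Sigma_J\le G\}$ satisfies $\mathbb E[\Sigma_J\mathbb 1_{\mathcal E}]\ge(1-\eta)(1+\lambda)^2$. We may assume $\Lambda>G$.

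Represent the customers as the points of a unit-rate Poisson process on $[0,\Lambda]$. The point $u$ arrives at step $t(u)$, where $t$ is nondecreasing. Represent each service time as $\lceil E/\beta\rceil$, with $E$ exponential of mean one.

By the Mecke formula, $\mathbb EY=\int_0^\Lambda\mathbb E\min(W_u,H)\,du$. Here $W_u$ is the sojourn of a customer at $u$ whose predecessors lie at those points $u-\Gamma_j$ that are nonnegative. This customer and its $j$ nearest predecessors need at least $\Sigma_j/\beta$ steps of service. So for $u\ge G$,

$$\min(W_u,H)\ge\mathbb 1_{\mathcal E}\Big(\frac{\Sigma_J}\beta-t(u)+t(u-\Gamma_J)\Big).$$

For $0\le x\le G$,

$$\int_G^\Lambda\big(t(u)-t(u-x)\big)du=\int_{\Lambda-x}^\Lambda t(u)\,du-\int_{G-x}^Gt(u)\,du\le xL.$$

Integrating over $u\in[G,\Lambda]$ and taking expectations proves the lemma. □

**Parameters.** Write $\lambda=a/b$ with positive integers $a,b$, and put $\kappa=\lceil\lambda\rceil$. Fix a small $\eta>0$, set $q=\eta$, and take $G,\beta,H$ from Lemma A.3. Choose integers $L$ and $h$ with

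$$H\le\eta L,\qquad1+G/\lambda\le\eta qL,\qquad\lambda(1-\eta)^{h-1}\le\eta q/2.\tag{7}$$

The degree $\Delta$ below is chosen last. The notation $o(1)$ refers to $\Delta\to\infty$, uniformly over policies and graph sizes.

For arbitrarily large $\Delta$, there are $\Delta$-regular bipartite graphs of arbitrarily large girth whose biadjacency matrices have second singular value at most $2\sqrt\Delta$ [17]. Take one with girth greater than $4L+2$. Call its $n$ left vertices *sites* and its $n$ right vertices *stations*. Each site has $a$ agents, and each station has $b$ passages with $m_\alpha=1$ and $q_\alpha=q$. Thus $N=an=\lambda M$.

**The instance.** Each agent starts at a private hub. Apart from waiting, it can only follow this cycle.

1. From the hub, it draws a *menu* of $h$ independent uniform passages at stations adjacent to its site. It also draws a uniform *password* in $\{1,\dots,\Delta^4\}$.
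2. It *commits* to a passage on the menu and to a *list* of at most $a\Delta$ passwords. This moves it to that passage's entrance, in a state that records its password and list.
3. It crosses the passage to the exit and earns $1$.
4. It returns to the hub.

Only the third action is a passage task. The hub and the menu states lie outside every area.

Two agents are *compatible* if the list of one contains the password of the other. Each passage tosses a Bernoulli$(q)$ coin in each step, and nobody advances if it fails. If it succeeds and the agents inside number at most $\kappa$ and are pairwise compatible, they all advance. If it succeeds otherwise, only the lowest-numbered agent advances. Passwords play no role when $\lambda\le1$.

Assumptions (A1)–(A4) hold. Each unit of reward requires a cycle of mean length $3+1/q$, so $\mathrm{LP}\le N/(3+1/q)$. Always choosing the first menu entry attains this value with load $\lambda/(1+3q)$. The instance therefore has load at most $\lambda$.

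**A centralized policy.** Use only $N'=\lfloor(1-2\eta)N\rfloor$ agents. Let $Q_\alpha$ count the agents that have committed to $\alpha$ and have not yet crossed it. In each step, process the committing agents in a fixed order. Each chooses a menu passage with least $Q_\alpha$ and lists the passwords of the agents counted there. At each passage, the earliest $\kappa$ committed agents cross, and they are pairwise compatible.

An agent that finds $Q$ others waits at most $(Q-\kappa+1)^+/q$ steps in expectation. Let $y_{vj}$ be the fraction of passages adjacent to site $v$ with $Q_\alpha\ge j$. An agent's menu is independent of the counts it finds. Given those counts, its expected wait is thus at most $q^{-1}\sum_{j\ge\kappa}y_{vj}^h$. This expression can only increase if we use the counts after all commitments of the step, which we now do.

Let $\rho_j$ be the fraction of all passages with $Q_\alpha\ge j$. Then $\sum_{j\ge1}\rho_j\le\lambda$, and $\rho_j\le1-2\eta$ for $j\ge\kappa$. Regularity and the singular value bound give

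$$\sum_vy_{vj}=n\rho_j,\qquad\sum_v(y_{vj}-\rho_j)^2\le\frac{4n\rho_j}\Delta.$$

For $j\ge\kappa$, distinguishing whether $y_{vj}\le1-\eta$ shows that

$$y_{vj}^h\le(1-\eta)^{h-1}y_{vj}+(y_{vj}-\rho_j)^2/\eta^2.$$

Therefore, for large $\Delta$,

$$a\sum_v\sum_{j\ge\kappa}y_{vj}^h\le\lambda N\Big((1-\eta)^{h-1}+\frac4{\eta^2\Delta}\Big)\le\eta qN.$$

So the commitments made in any one step incur expected total waiting at most $\eta N$.

Let $C_T$ count the cycles begun in the first $T$ steps. These cycles cover $N'T$ agent-steps, so

$$N'T\le(3+1/q)\,\mathbb EC_T+\eta N(T+1).$$

At least $C_T-N$ of them are rewarded within the horizon. Hence

$$V_T^*\ge(1-O(\eta))\,qNT-O(N).\tag{8}$$

**Selections under a local policy.** Fix any local policy and a block of $L$ steps, numbered from $0$. Condition on the entire past and on all random seeds of the policy. What remains random is a potential menu and password for each agent and step, and a coin for each passage and step. These are all independent.

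An agent learns nothing between drawing and committing. Whether it commits within the block, and to what, is therefore determined once it draws. If it will commit to $\alpha$ within the block, we say that it *selects* $\alpha$ at the step of the draw.

An agent that starts the block in the area of $\alpha$, or holding a menu from which it will commit to $\alpha$ within the block, has $\alpha$ as its *old passage*. Each agent has at most one old passage, determined by the conditioning. A site–station pair $(v,w)$ is *old* if an agent of $v$ has an old passage at $w$.

For a pair that is not old, call the earliest selection from $v$ of a passage at $w$ a *first selection*, breaking ties by agent number. All other selections are *repeats*.

A site has $aLh$ potential menu entries and at most $a$ old stations. A repeat requires an entry whose station is old or has appeared earlier among these entries. The expected number of repeats is thus at most $2n(aLh)^2/\Delta=o(1)\,N$.

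**Independence.** Fix a station $w$. For each neighbor $v$ such that $(v,w)$ is not old, record the time, passage, password and list of its first selection at $w$, if there is one. We claim that these records are independent of each other and of the coins at $w$.

Delete $w$ from the graph. By the girth bound, the balls of radius $2L$ around its neighbors are disjoint. Let the state of a site consist of the states and knowledge of its agents. Its next state depends only on the current states of sites within distance two, its own draws and the coins at adjacent stations. This dependence passes through a station only if one of the site's agents is in an area there.

Up to the first selection from $v$ at $w$, no agent of $v$ is in an area at $w$. No other site in the ball around $v$ is adjacent to $w$. By induction on $t$, up to that selection, the states at step $t$ of the sites within distance $2(L-t)$ of $v$ are determined by the randomness in this ball. The record of $v$ is therefore determined by that randomness too, which proves the claim.

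**Comparison with a Poisson queue.** Fix a passage $\alpha$ at $w$, and let $\Lambda_\alpha$ be its expected number of first selections. Each neighbor contributes one with probability at most $aLh/\Delta$, so $\Lambda_\alpha\le aLh$.

A Bernoulli variable of mean $x$ can be coupled to a Poisson variable of the same mean so that they differ with probability at most $x^2$. Apply this to each neighbor. Except with probability $(aLh)^2/\Delta$, the numbers of first selections of $\alpha$ in the $L$ steps then equal independent Poisson variables. These have total mean $\Lambda_\alpha$ and are independent of the coins at $\alpha$.

The list recorded for one neighbor is independent of the $aL$ potential passwords of any other. So two first selections of $\alpha$ are compatible with total probability at most $\Delta^2\cdot aL\cdot a\Delta/\Delta^4=o(1)$.

Let $R_{\alpha t}$ count the first selections of $\alpha$ made by step $t$ whose crossings were not completed before step $t$. Outside the two exceptional events, each successful coin completes at most one of them. Then $R_{\alpha t}$ is at least the length of the queue in Lemma A.3, driven by the same arrivals and coins. Charging $H$ to each customer present in step $L-1$ gives

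$$\sum_{t<L}R_{\alpha t}+HR_{\alpha,L-1}\ge Y_\alpha,$$

where $Y_\alpha$ is the quantity $Y$ for that queue. It is at most $H$ times a Poisson variable of mean at most $aLh$. By Cauchy–Schwarz, the exceptional events contribute $o(1)$ to its mean.

Each agent has at most one outstanding selection, so $\sum_\alpha R_{\alpha t}\le N$. Summing over passages, and using Lemma A.3 with $\lambda^2M=\lambda N$, we obtain

$$N(L+H)\ge\frac{(1-\eta)(1+\lambda)^2}\beta\Big(\sum_\alpha\Lambda_\alpha-MG\Big)-\lambda NL-o(1)\,N.$$

Every crossing completed in the block comes from an old passage, a repeat or a first selection. By (7) and $\beta\le q/(1-q)$, the expected reward in the block is therefore at most

$$N+o(1)\,N+\sum_\alpha\Lambda_\alpha\le(1+O(\eta))\frac{qNL}{1+\lambda}$$

for large $\Delta$. Summing over blocks shows that every local policy satisfies

$$V_T\le(1+O(\eta))\frac{qN(T+L)}{1+\lambda}.$$

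Comparing with (8), using (1) for discounted values, and taking $\eta$ small proves the theorem. □

### A.6 Proof of Proposition 4.6

Take $N$ passages with $m_\alpha=q_\alpha=\kappa=1$. Each agent's hub sends it to the entrance of a uniformly random passage. It crosses for reward $1$ and returns from the exit to the hub. Then $\mathrm{LP}=N/3$ and $\lambda=1/3$, so (6) gives the first claim.

Now fix a collision-free policy without communication, and fix its random seeds. Say that agent $k$ *owns* $(\alpha,t)$, for $t<T$, if it crosses $\alpha$ at step $t$ with positive probability when run alone. Solo runs are independent and agree with the joint run until the first collision. Hence no pair has two owners.

List the $O_k$ pairs owned by $k$ chronologically, and append one fictitious pair for each passage. Whenever $k$ draws a passage, move a pointer along this list to the pair at which it crosses. If it does not cross before $T$, move the pointer to the fictitious pair of that passage.

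The distances from the pointer to the next occurrences of the $N$ passages are distinct positive integers. Each draw therefore moves the pointer by more than $N/2$ in conditional expectation. The expected number of draws is thus at most $2(O_k+N)/N$. Since $\sum_kO_k\le NT$, we conclude that $V_T\le2(T+N)$. □
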